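# Exact minimax cluster subsampling for sparse longitudinal linear models with Gaussian nuisance covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Covariates are known for $n$ subjects, but responses can be measured on only $r$ of them. We ask how short a confidence interval for a low-dimensional parameter can be when the estimator is unrestricted and the design may react to the responses already measured. We study a longitudinal linear model with Gaussian errors, $p$ independent Gaussian nuisance covariates and an $s$-sparse nuisance parameter, where $s\log p=o(r)$. Intervals have fixed length and control each tail, conditionally on the covariates. Using the sparsity bound, the nuisance covariance and the decorrelated target covariates, we construct a response-free Poisson design and an estimator that attain an explicit half-length. This half-length is asymptotically minimax, including its constant, if $s\log p=o(\sqrt r)$ or $\log(r\log n)=o(\log p)$. It is minimax up to a constant factor if $s^3r\log n\le p^{\chi}$ for some $\chi<1$. Under the same conditions we solve the problem for deterministic response-free selection, which can be worse by a power of $r$. The lower bound shows that a sparse nuisance parameter can imitate any misspecification of the mean within a ball, against all adaptive designs at once.

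**Key words and phrases:** Adaptive design, decorrelated score, longitudinal data, minimax confidence interval, Poisson sampling.

## 1. Introduction

When responses are expensive, an investigator must decide which subjects to measure and how to weight them afterwards. Shan, Wang and Wang (2026) studied both decisions for longitudinal data with a high-dimensional nuisance parameter. They found the response-free probabilities that minimize the asymptotic variance of a weighted decorrelated score estimator. They then showed that dropping the weights improves it when the working correlation is correct.

Their results leave a more basic question open: what is the best accuracy that $r$ measured subjects can deliver? The probabilities are optimized for one estimator, and sequential designs are not considered. The theory also requires $s\log p=o(\sqrt r)$, so that the nuisance parameter has no first-order effect. For a Gaussian linear model, we answer the question in that regime and, when $p$ is large, throughout the range $s\log p=o(r)$.

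### 1.1 Related work

There are two main approaches to subsampling. One draws subjects at random with probabilities proportional to a measure of influence (Wang, Zhu and Ma, 2018; Zhang, Ning and Ruppert, 2021; Wang, Wang and Xiong, 2024). The other selects the most informative subjects deterministically (Wang, Yang and Stufken, 2019; Pronzato and Wang, 2021).

In high dimensions, Gao, Wang and Shao (2025), Shao, Wang and Lian (2025) and Shan, Wang and Wang (2026) combined the first approach with the decorrelated score of Ning and Liu (2017). Eftekhari, Banerjee and Ritov (2020) minimized the variance of a debiased lasso over random designs, assuming $p\le n$ and $s\log^{3/2}p=o(\sqrt r)$. These high-dimensional results optimize the variance of a given estimator in a regime where its bias is negligible.

For an independent sample of size $r$, Cai and Guo (2017) found the minimax interval length $r^{-1/2}+s\log p/r$ up to constants. The second term can be removed when the covariate distribution is known and coverage is averaged over it; see also Javanmard and Montanari (2018). Chen, Li, Tian and Zhu (2026) proved a related separation for sup-norm recovery, according to whether the problem instance may depend on the design matrix. Arias-Castro, Candès and Davenport (2013) bounded the gain from adaptive sensing when the whole sparse vector is estimated.

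Our solution connects these questions with robust design, in which the mean is misspecified within an $L_2$ ball (Huber, 1975; Nie, Wiens and Zhai, 2018; Waite and Woods, 2022). In that literature the radius is chosen by the user, and the benefit of randomization is well understood. For convex parameter spaces, optimal intervals follow from Donoho (1994); see also Armstrong, Kolesár and Kwon (2026). Here the model is correctly specified and the parameter space is not convex. The ball and its radius have to be derived.

### 1.2 Our contributions

All results concern the Gaussian model of Assumptions (A.1)–(A.3) below.

(1) We prove a lower bound for all adaptive designs and all estimators. When $p$ is large in the sense of Assumption (A.4), an $s$-sparse nuisance parameter can imitate any perturbation of the mean in a ball whose radius has order $s\log p/\sqrt r$ (Theorem 1). This gives an explicit bound on the length of confidence intervals (Theorem 2).

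(2) We construct a response-free procedure that matches the bound (Theorems 3 and 4). The match includes the constant when $s\log p=o(\sqrt r)$ or $\log(r\log n)=o(\log p)$. In these cases, choosing subjects from earlier responses brings no first-order gain. A small pilot suffices when the error covariance is unknown (Theorem 6).

(3) We identify the optimal probabilities and weights (Theorem 5). A subject sampled with probability $\pi_i$ receives the working covariance $\Pi+\lambda\pi_i\Sigma$, where $\Pi$ and $\Sigma$ are the within-subject covariances of the errors and of a nuisance covariate. For a scalar target and $\Sigma=\Pi$, the two approaches above are the limits $\lambda\to0$ and $\lambda\to\infty$ of this rule.

(4) We quantify the value of randomization (Theorem 7). For a scalar target and nonsingular $\Sigma$, under either of the conditions of Theorem 2, it is rate-optimal to spread the sample over the $\max\{r,(s\log p)^2\}$ most informative subjects. Every deterministic response-free selection can lose a power of $r$.

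### 1.3 Organization

Section 2 defines the problem and gives the lower bounds. Section 3 constructs the optimal procedure. Section 4 gives explicit rates and examples, and Section 5 discusses limitations. All proofs are in the Supplementary Material, which follows the references.

## 2. Lower bounds for all cluster subsampling designs

Subject $i$ has responses $Y_i\in\mathbb R^m$, covariates of interest $Z_i\in\mathbb R^{m\times d}$ and nuisance covariates $U_i=(u_{i1},\dots,u_{ip})\in\mathbb R^{m\times p}$. The model is
$$
Y_i=Z_i\theta+U_i\gamma+\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}
$$
The parameter $\beta=(\theta,\gamma)$ ranges over all $\theta\in\mathbb R^d$ and all $\gamma$ with at most $s$ nonzero entries. The target is $\psi=c^{\mathrm T}\theta$ for a given $c\ne0$.

We write $X$ for all the covariates, and drop the index $i$ to denote stacking over subjects. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $M^+$ is the Moore–Penrose inverse. Limits are taken as $r\to\infty$ under the following conditions.

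**(A.1)** The vectors $\varepsilon_i\sim N(0,\Pi)$ and $u_{ij}\sim N(0,\Sigma)$ are mutually independent. The dimensions $m,d$, the positive definite matrix $\Pi$ and the nonzero positive semidefinite matrix $\Sigma$ are fixed.

**(A.2)** $Z_i=V_i+U_iW_0$, where $V$ is nonrandom of rank $d$, and $W_0$ is nonrandom with $s_W=o(s)$ nonzero rows.

**(A.3)** $n\ge r$, $p\to\infty$, $1\le s\le p/3$, and $L:=s\log p=o(r)$.

A singular $\Sigma$ allows nuisance covariates that are constant over time. The decorrelated covariates $V_i$ need no moment or leverage conditions, so they may contain an intercept, rare exposures or very large values. Assumption (A.3) allows $L$ to be much larger than $\sqrt r$.

### 2.1 Minimax half-length and the design criterion

A *design* selects at most $r$ distinct subjects, one at a time, and observes their response vectors. Each choice may depend on $X$, on earlier responses and on an independent random seed. A design is *deterministic response-free* if the selected set depends only on $X$. Estimators may always use the seed.

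Fix $\alpha\in(0,1/2)$ and let $q=\Phi^{-1}(1-\alpha)$. Following the criterion of Huber (1968), let $\Delta$ be the infimum of all $\delta$ for which some design and some estimator satisfy
$$
\sup_\beta P_\beta(\hat\psi-\psi>\delta\mid X)\le\alpha,\qquad
\sup_\beta P_\beta(\hat\psi-\psi<-\delta\mid X)\le\alpha. \tag{2.2}
$$
Define $\Delta_{\det}$ in the same way over deterministic response-free designs. Conditioning on $X$ means that the interval must be valid for the pool actually at hand.

Put
$$
\kappa=\operatorname{tr}(\Pi^{-1}\Sigma),\qquad \rho=\frac{s\log p}{\sqrt{\kappa r}},\qquad
\mathcal P=\Big\{\pi\in[0,1]^n:\sum_i\pi_i=r\Big\}.
$$
For $\lambda>0$, define
$$
M_\lambda(\pi)=\sum_{i=1}^n\pi_iV_i^{\mathrm T}(\Pi+\lambda\pi_i\Sigma)^{-1}V_i,\qquad
H(\lambda,\pi)=\Big\{\Big(q^2+\frac{\rho^2}{\lambda}\Big)c^{\mathrm T}M_\lambda(\pi)^+c\Big\}^{1/2}, \tag{2.3}
$$
with $H=\infty$ if $c$ is outside the range of $M_\lambda(\pi)$. The two design values are
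$$
J=\inf_{\lambda>0,\ \pi\in\mathcal P}H(\lambda,\pi),\qquad
J_{\det}=\inf_{\lambda>0,\ \pi\in\mathcal P\cap\{0,1\}^n}H(\lambda,\pi).
$$

### 2.2 A sparse nuisance parameter imitates misspecification

The *record* of a design consists of its seed, the selected subjects and their responses. For random vectors $Y,Y'\in\mathbb R^{nm}$, let $\mathrm{TV}_r(Y,Y')$ be the supremum over designs of the total variation distance between the records that they generate, given the covariates. We need a condition on the number of nuisance covariates.

**(A.4)** There are constants $\tau\in(0,1]$ and $\chi\in(0,1)$ such that $s^{2+1/\tau}r\log n\le p^\chi$ for large $r$.

For $\tau=1$ this reads $s^3r\log n\le p^\chi$. If $\log(r\log n)=o(\log p)$, it holds for every $\tau$ and $\chi$. It allows both $n<p$ and $n>p$.

**Theorem 1.** *Assume (A.1), (A.3) and (A.4), and fix $0<a<(1-\chi)/(1+\tau)$. Let $\mathcal H$ be a nonrandom set of at most $2n^r$ vectors $h\in\mathbb R^{nm}$ with $\|h\|\le a\rho$. Let $Y^h$ have independent blocks*
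$$
Y_i^h\sim N\Big(\Sigma^{1/2}h_i,\ \Pi+\frac{aL}{\kappa r}\Sigma\Big).
$$
*There is a sequence $\epsilon_r\to0$ such that, with probability tending to one, $U$ has the following property. For every $h\in\mathcal H$, some prior on $s$-sparse vectors $\gamma$ gives $\mathrm{TV}_r(U\gamma+\varepsilon,Y^h)\le\epsilon_r$.*

**Remark 1.** The prior chooses one covariate from each of $s$ blocks, as in sparse superposition codes (Joseph and Barron, 2012). It favors covariates that happen to be correlated with $h$ in the pool. To handle adaptive designs, we use a soft-covering bound strong enough for a union over all sets of $r$ subjects. That device comes from information theory (Goldfeld, Cuff and Permuter, 2016).

**Theorem 2.** *Assume (A.1)–(A.3). With probability tending to one, $\Delta\ge aJ$ and $\Delta_{\det}\ge aJ_{\det}$ for a fixed $a>0$ in either of the following cases:*

*(i) Assumption (A.4) holds and $a<(1-\chi)/(1+\tau)$;*

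*(ii) $s\log p=o(\sqrt r)$ and $a<1$.*

## 3. Optimal response-free cluster subsampling

The procedure in this section uses $s$, $\Sigma$ and the decorrelated covariates $V_i$. We write the model as $Y_i=V_i\theta+U_i\gamma'+\varepsilon_i$, where $\gamma'=\gamma+W_0\theta$.

### 3.1 Response-free cross-fitted estimator

Take nonrandom sequences $\lambda>0$ and $\pi\in[0,1]^n$ with $\sum_i\pi_i/r\to1$, and a nonrandom working covariance $R\to\Pi$. Let $M$, $\kappa_R$ and $H_R$ be $M_\lambda(\pi)$, $\kappa$ and $H(\lambda,\pi)$ computed with $R$ in place of $\Pi$. Suppose that $H_R<\infty$. Put
$$
G_i=\pi_i(R+\lambda\pi_i\Sigma)^{-1}V_i,\qquad \ell_i=\operatorname{tr}(M^+V_i^{\mathrm T}G_i).
$$
The leverages $\ell_i$ sum to at most $d$. Fix an integer $K\ge2$ and a constant $\eta\in(0,1)$.

(i) *Sampling.* Select subjects independently with probabilities $\varpi_i=\min(1,\pi_i+L\ell_i)$. This adds at most $dL=o(r)$ to the expected sample size. The subjects in $\mathcal C=\{i:L\ell_i\ge1\}$ are always selected. Assign every other selected subject independently and uniformly to one of $K$ folds. Let $T_k$ be the union of the folds other than fold $k$.

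(ii) *Penalties.* Let $w_i=G_iM^+c$ and $b^2=\sum_iw_i^{\mathrm T}\Sigma w_i$. From the whole pool, compute
$$
g_j=\frac1b\sum_{i=1}^nw_i^{\mathrm T}u_{ij},\qquad
t_j=\{2(1+\eta)\log p-g_j^2\}_+^{1/2}+\eta\sqrt{\log p}, \tag{3.1}
$$
with $g_j=0$ if $b=0$.

(iii) *Nuisance fits.* Put $\nu=\{\kappa_Rr(1-1/K)\}^{1/2}$. Let $\hat\gamma_k$ be the second component of a minimizer over $(\theta,\gamma)$ of
$$
\frac12\sum_{i\in T_k}\|R^{-1/2}(Y_i-V_i\theta-U_i\gamma)\|^2+\nu\sum_{j=1}^pt_j|\gamma_j|. \tag{3.2}
$$
Set $\hat\gamma_{(i)}=\hat\gamma_k$ for $i$ in fold $k$, and $\hat\gamma_{(i)}=K^{-1}\sum_k\hat\gamma_k$ for $i\in\mathcal C$.

(iv) *Estimation.* Let $\hat\psi=c^{\mathrm T}\hat\theta$, where $\hat\theta$ is the minimum-norm solution of
$$
\sum_{i\text{ selected}}\varpi_i^{-1}G_i^{\mathrm T}(Y_i-V_i\theta-U_i\hat\gamma_{(i)})=0. \tag{3.3}
$$

**Theorem 3.** *Assume (A.1)–(A.3). Let $A_0=(1+3\eta)(1-1/K)^{-1/2}$ and fix $A>A_0$. For either sign,*
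$$
\sup_\beta P_\beta\{\pm(\hat\psi-\psi)>AH_R\mid X\}\le\Phi(-A_0q)+o_P(1).
$$

**Remark 2.** The fold structure is cross-fitting (Chernozhukov et al., 2018), here applied to a fixed pool. The penalties (3.1) resemble weighted testing thresholds (Genovese, Roeder and Wasserman, 2006), and they produce the sharp constant. Shrinking coefficient $j$ causes a bias proportional to $|g_j|t_j$. A common penalty $\sqrt{2\log p}$ allows this product to reach about $2\log p$. With $g_j^2+t_j^2\approx2\log p$, it is at most about $\log p$.

Since $\Phi(-A_0q)<\alpha$ and $A_0$ can be arbitrarily close to one, Theorems 2 and 3 give the main result.

**Theorem 4.** *Assume (A.1)–(A.3). Then $\Delta\le\{1+o_P(1)\}J$, with this bound attained by response-free designs, and $\Delta_{\det}\le\{1+o_P(1)\}J_{\det}$.*

*(i) If $s\log p=o(\sqrt r)$ or $\log(r\log n)=o(\log p)$, then*
$$
\Delta/J\to1\quad\text{and}\quad\Delta_{\det}/J_{\det}\to1\qquad\text{in probability}.
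$$

*(ii) If (A.4) holds, both ratios are at least $(1-\chi)/(1+\tau)-o_P(1)$.*

When $s\log p=o(\sqrt r)$, we have $\rho\to0$, and $J$ reduces asymptotically to the classical $c$-optimal value for bounded design measures. Otherwise the nuisance parameter can change the optimal design.

### 3.2 Optimal cluster subsampling probabilities

**Theorem 5.** *For each $\lambda>0$, the function $\pi\mapsto H(\lambda,\pi)^2$ is convex. Suppose that $\pi\in\mathcal P$ and $M_\lambda(\pi)$ is nonsingular, and put*
$$
f_i=\|\Pi^{1/2}(\Pi+\lambda\pi_i\Sigma)^{-1}V_iM_\lambda(\pi)^{-1}c\|.
$$
*Then $\pi$ minimizes this function over $\mathcal P$ if and only if there is $k\ge0$ such that $f_i\le k$ whenever $\pi_i<1$, and $f_i\ge k$ whenever $\pi_i>0$.*

*In particular, let $d=1$, $\Sigma=\Pi$ and $\hbar_i=\|\Pi^{-1/2}V_i\|$. If more than $r$ of the $\hbar_i$ are positive, a minimizer is*
$$
\pi_i=\min\Big\{1,\ \frac1\lambda\Big(\frac{\hbar_i}{k}-1\Big)_+\Big\}, \tag{3.4}
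$$
*where $k>0$ is chosen to make $\sum_i\pi_i=r$.*

**Remark 3.** In the setting of (3.4), equation (3.3) gives subject $i$ the weight $1/(1+\lambda\pi_i)$, apart from the leverage adjustment. Suppose that the $\hbar_i$ are distinct.

- As $\lambda\to0$, the design selects the $r$ largest $\hbar_i$ and the estimator is unweighted.
- As $\lambda\to\infty$, the probabilities become proportional to $\hbar_i$, capped at one, and the weights become proportional to $1/\pi_i$. This is the form of the weighted procedure of Shan, Wang and Wang (2026).

The choice $\lambda=\rho^2/q^2$ is always within a factor $\sqrt2$ of the best value of $H$; see (S.9). Thus $(s\log p)^2/r$ determines the appropriate position between these two limits.

When $\Pi$ is unknown, we use a two-step algorithm.

(i) Draw a simple random sample of $r_0$ subjects, where $L=o(r_0)$ and $r_0=o(r)$. On this pilot, minimize
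$$
\frac12\sum_i\|Y_i-V_i\theta-U_i\gamma\|^2+(r_0/L)^{1/4}(r_0\log p)^{1/2}\|\gamma\|_1 .
$$
Let $R$ be the average outer product of the residual vectors, with entries rounded to the nearest multiple of $(L/r_0)^{1/5}$.

(ii) On the remaining subjects, minimize $H_R$ to within a factor $1+1/r$, subject to $\sum_i\pi_i=r-r_0-dL-r^{2/3}$. Call the resulting value $\hat H$, and run the procedure of Section 3.1.

If $R$ is not positive definite, $\hat H=\infty$, or the selected set would exceed the budget, stop and return $\hat\psi=0$.

**Theorem 6.** *Under (A.1)–(A.3), the two-step estimator satisfies the conclusion of Theorem 3 with $\hat H$ in place of $H_R$. Moreover, $\hat H\le\{1+o_P(1)\}J$ uniformly in $\beta$.*

## 4. Explicit rates and examples

Let $d=1$, $c=1$ and $\hbar_i=\|\Pi^{-1/2}V_i\|$. Write $\mathcal T(k)$ for the sum of the $\min(k,n)$ largest values of $\hbar_i^2$, and put
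$$
N=\max\{r,\lceil(s\log p)^2\rceil\}.
$$

**Theorem 7.** *Assume (A.1)–(A.3), with $d=1$ and $\Sigma$ nonsingular. Then*
$$
J^2\asymp\frac{N}{r\,\mathcal T(N)},\qquad J_{\det}^2\asymp\frac{N}{r\,\mathcal T(r)},
$$
*with constants depending only on $\alpha,\Pi,\Sigma$. The first order is attained by equal probabilities on the $\min(N,n)$ subjects with the largest $\hbar_i$. If (A.4) holds or $s\log p=o(\sqrt r)$, then $\Delta^2$ and $\Delta_{\det}^2$ have these orders with probability tending to one.*

The gain from randomization is therefore of order $\{\mathcal T(N)/\mathcal T(r)\}^{1/2}$. Subjects who might have been measured, but were not, help to average out chance correlations with the nuisance covariates.

### 4.1 Equally informative subjects

Let $m=1$, $\Pi=\Sigma=1$ and $V_i=\pm1$. Equal probabilities are optimal, and $M_\lambda^{-1}=1/r+\lambda/n$. Minimizing over $\lambda$ gives
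$$
J=\frac q{\sqrt r}+\frac{s\log p}{\sqrt{rn}},\qquad
J_{\det}=\frac q{\sqrt r}+\frac{s\log p}{r}.
$$
Under the conditions of Theorem 4(i), these are the exact asymptotic minimax half-lengths. For $r=n$, we obtain a conditional version of the rate of Cai and Guo (2017), with both constants identified.

For example, take $s\asymp r^{3/4}$, $\log p\asymp\log^2r$ and $n=r^2$. Random sampling attains $q/\sqrt r$. Every deterministic response-free selection needs a half-length of order at least $r^{-1/4}\log^2r$, even if it uses all of $U$ to balance the sample.

### 4.2 Heavy-tailed covariates of interest

Suppose that the $i$th largest $\hbar_i$ has order $(n/i)^{1/v}$ for some $v>2$, as for the quantiles of a $t_v$ distribution. If $N\le n$, then under the conditions of the last statement of Theorem 7,
$$
\Delta\asymp r^{-1/2}(N/n)^{1/v},\qquad \Delta_{\det}/\Delta\asymp(N/r)^{1/2-1/v}.
$$
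Rates faster than $r^{-1/2}$, familiar from deterministic selection in low dimensions, thus persist when $n\gg N$. Once $s\log p\gg\sqrt r$, deterministic response-free selection cannot attain the best rate.

## 5. Concluding remarks

Under the conditions of Theorem 4(i), optimal subsampling in the sparse model has the same value as a low-dimensional robust design problem with radius $\rho=s\log p/\sqrt{\kappa r}$. This determines the optimal probabilities, the weights and the cost of deterministic selection.

Several restrictions remain. First, we do not obtain the sharp constant when $p$ is polynomial in $r$ and $s\log p$ is at least of order $\sqrt r$. In that regime, our rate-optimality result needs (A.4). Second, the proofs use linearity and independent Gaussian nuisance covariates. They do not cover the generalized linear models or the dependent covariates of Shan, Wang and Wang (2026). Third, the procedure takes $s$, $\Sigma$ and $W_0$ as given, and its finite-sample behavior has not been studied. Finally, the lower bounds concern coverage conditional on the pool. If coverage is averaged over a known covariate distribution, the covariates themselves can supply the randomization.

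## Supplementary Material

Throughout, $r$ is sufficiently large, and $C$ denotes a constant that may change from line to line.

### S1. Proof of Theorem 1

We may assume that designs select exactly $r$ subjects. By conditioning on the seed, it suffices to bound $\mathrm{TV}_r$ over designs without a seed. The distance $\mathrm{TV}_r$ satisfies the triangle inequality. If $B$ is independent of $Y$ and $Y'$ given the covariates, then
$$
\mathrm{TV}_r(Y+B,Y'+B)\le\mathrm{TV}_r(Y,Y'), \tag{S.1}
$$
because for fixed $B$, a design applied to $Y+B$ is a design applied to $Y$.

Write $u_{ij}=\Sigma^{1/2}\xi_{ij}$, where the stacked vectors $\xi_j\in\mathbb R^{nm}$ are independent and standard normal. Put
$$
\Lambda=a\log p,\quad \omega=\{\Lambda/(\kappa r)\}^{1/2},\quad \Pi_\omega=\Pi+\omega^2\Sigma,\quad p_0=\lfloor p/s\rfloor .
$$
Choose constants $\epsilon>0$ and $b_0$ with $(1+\tau)(1+\epsilon)a<b_0<1-\chi$.

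Take $s$ disjoint blocks of $p_0$ columns. For now, fix one block and one $h\in\mathcal H$. Let $\mu=h/(s\omega)$, so that $\|\mu\|^2\le\Lambda$.

*Step 1: a moment bound.* Let $\varphi_\Pi$ be the $N(0,\Pi)$ density. For a set $\mathcal I$ of $r$ subjects and values $y=(y_i)_{i\in\mathcal I}$, define
$$
E_j=\exp(\mu^{\mathrm T}\xi_j-\|\mu\|^2/2),\qquad
F_j(\mathcal I,y)=E_j\prod_{i\in\mathcal I}\frac{\varphi_\Pi(y_i-\omega u_{ij})}{\varphi_{\Pi_\omega}(y_i-\omega\Sigma^{1/2}\mu_i)} .
$$
Consider the prior $\xi\sim N(\mu,I)$ and observations $y_i=\omega\Sigma^{1/2}\xi_i+\varepsilon_i$ for $i\in\mathcal I$. By Bayes' formula, $F_j$ is the density of the posterior with respect to $N(0,I)$, evaluated at $\xi_j$.

This posterior is $N(\mu+v,I-D_{\mathcal I})$. The vector $v$ and the block-diagonal matrix $D_{\mathcal I}$ vanish outside $\mathcal I$. For $i\in\mathcal I$ their blocks are
$$
v_i=\omega\Sigma^{1/2}\Pi_\omega^{-1}(y_i-\omega\Sigma^{1/2}\mu_i),\qquad
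D=\omega^2\Sigma^{1/2}\Pi_\omega^{-1}\Sigma^{1/2}.
$$
Note that $\operatorname{tr}D\le\Lambda/r\to0$. A Gaussian integral gives
$$
\begin{aligned}
\tau^{-1}\log \mathbb E F_j^{1+\tau}
&=\tfrac{1+\tau}2(\mu+v)^{\mathrm T}(I+\tau D_{\mathcal I})^{-1}(\mu+v)
-\tfrac r2\{\log\det(I-D)+\tau^{-1}\log\det(I+\tau D)\}\\
&\le\tfrac{1+\tau}2\|\mu+v\|^2+\Lambda^2/r .
\end{aligned}
$$
Here we used $-\log(1-x)-\tau^{-1}\log(1+\tau x)\le2x^2$ for $0\le x\le1/2$.

Call $(\mathcal I,y)$ *typical* if $\|\mu+v\|^2\le2(1+\epsilon)\Lambda$. Since $\Lambda^2/r=o(\log p)$, for every typical pair we have
$$
\mathbb E F_j^{1+\tau}\le p^{b_0\tau},\qquad
\mathbb E E_j^{1+\tau}=e^{\tau(1+\tau)\|\mu\|^2/2}\le p^{b_0\tau}. \tag{S.2}
$$

*Step 2: concentration over the columns.* Let $Q=p^{b_0}L^{1/\tau}$, and set
$$
\bar E_j=E_j1\{E_j\le Q\},\qquad \bar F_j=F_j1\{E_j\le Q,\ F_j\le Q\}.
$$
If nonnegative variables $W,W'$ obey the bound in (S.2), Hölder's inequality gives
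$$
\mathbb E\,W1\{W'>Q\}\le Q^{-\tau}\,\mathbb E\,W(W')^\tau\le1/L,\qquad
\mathbb E\,W^2 1\{W\le Q\}\le Q/L .
$$
Thus $1-1/L\le\mathbb E\bar E_j\le1$, and $\mathbb E\bar F_j\ge1-2/L$ for typical pairs.

By Bernstein's inequality, the block average of either variable differs from its mean by more than $1/L$ with probability at most $2e^{-\Gamma}$, where $\Gamma=3p_0/(8QL)$. By (A.4),
$$
\frac{\Gamma}{r\log n}\ge\frac{p^{1-\chi-b_0}}{C(\log p)^{1+1/\tau}}\to\infty .
$$

Let $Y'$ be independent of the $\xi_j$, with independent blocks $Y_i'\sim N(\omega\Sigma^{1/2}\mu_i,\Pi_\omega)$. Let $\mathcal B$ be the event that some typical pair $(\mathcal I,Y'_{\mathcal I})$ has $p_0^{-1}\sum_j\bar F_j<1-3/L$. A union over $\mathcal I$ gives $P(\mathcal B)\le2n^re^{-\Gamma}$.

Apply Markov's inequality, and then take a union over all blocks and all $h\in\mathcal H$. Outside an event of probability at most $8sLn^{2r}e^{-\Gamma}\to0$, every block and every $h$ satisfy
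$$
0<p_0^{-1}\sum_j\bar E_j\le1+1/L,\qquad P(\mathcal B\mid\xi)\le1/L. \tag{S.3}
$$
Fix such a realization of $\xi$.

*Step 3: one block.* Draw an index $j^*$ from the block with probabilities proportional to $\bar E_j$, and let $Y_i=\omega u_{ij^*}+\varepsilon_i$.

For a design without a seed, the sequence $y$ of observed responses determines the selected set $\mathcal I$. The likelihood ratio of the record under $Y$ to that under $Y'$ is therefore
$$
\frac{\sum_jF_j(\mathcal I,y)1\{E_j\le Q\}}{\sum_j\bar E_j}.
$$
If the pair is typical and $\mathcal B$ does not occur, this ratio is at least $(1-3/L)/(1+1/L)\ge1-4/L$.

Under $Y'$, each selected index $i_t$ is determined by the past, and $v_{i_t}$ is conditionally $N(0,D)$. We have
$$
\|\mu+v\|^2=\|\mu\|^2+r\operatorname{tr}D+\sum_{t=1}^r\big(\|v_{i_t}\|^2-\operatorname{tr}D+2\mu_{i_t}^{\mathrm T}v_{i_t}\big).
$$
The first two terms total at most $2\Lambda$. The sum is a martingale. As the $i_t$ are distinct, its variance is at most
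$$
2r\operatorname{tr}D^2+4\|D\|\|\mu\|^2\le6\Lambda^2/r .
$$
The observed pair is thus atypical with probability at most $2/(\epsilon^2r)$. Together with (S.3), this gives
$$
\mathrm{TV}_r(Y,Y')\le5/L+2/(\epsilon^2r). \tag{S.4}
$$

*Step 4: all blocks.* Draw one index independently from each block. Let $\gamma$ equal $\omega$ at these indices and zero elsewhere.

The vector $Y'$ can be written as $Y_i'=\omega\Sigma^{1/2}(\mu_i+\xi_i')+\varepsilon_i$, with a fresh standard normal $\xi'$. By (S.1) and (S.4), we may replace the $s$ chosen columns one at a time by independent vectors with blocks $\Sigma^{1/2}(\mu_i+\xi_i')$. The total cost in $\mathrm{TV}_r$ is at most
$$
\frac5{\log p}+\frac{2s}{\epsilon^2r}\to0 .
$$
The final vector has independent blocks with mean $s\omega\Sigma^{1/2}\mu_i=\Sigma^{1/2}h_i$ and covariance $\Pi+s\omega^2\Sigma$. This is the law of $Y^h$. $\square$

### S2. Proof of Theorem 2

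**Lemma S1.** *There are $\vartheta\in\mathbb R^d$ and $h\in\mathbb R^{nm}$ such that $c^{\mathrm T}\vartheta=J$, $\|h\|\le\rho$, and the vectors $x_i=V_i\vartheta-\Sigma^{1/2}h_i$ satisfy*
$$
\sum_{i\in\mathcal I}x_i^{\mathrm T}\Pi^{-1}x_i\le q^2 \tag{S.5}
$$
*for all sets $\mathcal I$ of size $r$. For each single set $\mathcal I$ of size $r$, there are also $\vartheta,h$ with $c^{\mathrm T}\vartheta=J_{\det}$ and $\|h\|\le\rho$ that satisfy (S.5) for that set.*

*Proof.* Define a norm by $\mathcal N(x)^2=\max_{\pi\in\mathcal P}\sum_i\pi_ix_i^{\mathrm T}\Pi^{-1}x_i$. This maximum equals the largest left side of (S.5).

The expression $2w^{\mathrm T}x-\sum_i\pi_ix_i^{\mathrm T}\Pi^{-1}x_i$ is concave in $x$ and linear on the compact convex set $\mathcal P$. By the minimax theorem, the dual norm satisfies
$$
\mathcal N_*(w)^2=\sup_x\{2w^{\mathrm T}x-\mathcal N(x)^2\}=\min_{\pi\in\mathcal P}\sum_i\frac{w_i^{\mathrm T}\Pi w_i}{\pi_i},
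$$
where $0/0=0$.

The set $\mathcal K=\{(x_i+\Sigma^{1/2}h_i)_i:\mathcal N(x)\le q,\ \|h\|\le\rho\}$ is the unit ball of a norm. Its dual norm is $q\mathcal N_*(w)+\rho\,b(w)$, where $b(w)^2=\sum_iw_i^{\mathrm T}\Sigma w_i$.

Put $J'=\sup\{c^{\mathrm T}\vartheta:V\vartheta\in\mathcal K\}$. The supremum is attained when finite, so by scaling it suffices to show $J'\ge J$. We may assume $J'<\infty$. Then $V\vartheta\mapsto c^{\mathrm T}\vartheta$ is a well-defined linear functional of norm $J'$. By the Hahn–Banach theorem, there is $w$ with
$$
V^{\mathrm T}w=c,\qquad q\mathcal N_*(w)+\rho\,b(w)=J'.
$$
Let $\pi$ attain $\mathcal N_*(w)$. For every $\vartheta$ and $\lambda$, the Cauchy–Schwarz inequality gives
$$
(c^{\mathrm T}\vartheta)^2=\Big(\sum_iw_i^{\mathrm T}V_i\vartheta\Big)^2\le\{\mathcal N_*(w)^2+\lambda b(w)^2\}\,\vartheta^{\mathrm T}M_\lambda(\pi)\vartheta .
$$
Hence $c$ lies in the range of $M_\lambda(\pi)$, and
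$$
J^2\le\inf_{\lambda>0}(q^2+\rho^2/\lambda)\{\mathcal N_*(w)^2+\lambda b(w)^2\}=(J')^2 .
$$
For a single set $\mathcal I$, apply the same argument to the pool consisting of $\mathcal I$ alone, and extend $h$ by zero. $\square$

**Lemma S2.** *Consider the two hypotheses that the $Y_i$ are independent $N(\pm x_i,\Pi')$. Suppose that $\sum_{i\in\mathcal I}x_i^{\mathrm T}(\Pi')^{-1}x_i\le q_0^2$ for every set $\mathcal I$ that a design can select. Then the two error probabilities of any test based on that design sum to at least $2\Phi(-q_0)$.*

*Proof.* Let $\sigma_t^2=x_{i_t}^{\mathrm T}(\Pi')^{-1}x_{i_t}$. Give the test one more observation, distributed as $N(\pm\sigma_{r+1},1)$, where $\sigma_{r+1}^2=q_0^2-\sum_{t\le r}\sigma_t^2$.

Half the log-likelihood ratio, say $S$, is a sum of conditionally $N(\pm\sigma_t^2,\sigma_t^2)$ terms. The $\sigma_t^2$ are predictable and total $q_0^2$. Iterated conditioning gives
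$$
\mathbb E_\pm\exp\{u(S\mp q_0^2)-u^2q_0^2/2\}=1\qquad\text{for all }u .
$$
Thus $S\sim N(\pm q_0^2,q_0^2)$, and the Neyman–Pearson lemma gives the claim. $\square$

We now prove Theorem 2. Every pair $(\theta,\gamma')$ with at most $s-s_W$ nonzero entries in $\gamma'$ corresponds to an admissible $\beta$.

In case (i), take $\vartheta,h,x$ from Lemma S1. Apply Theorem 1 to $\mathcal H=\{\pm ah\}$, with sparsity $s-s_W$ and a constant slightly larger than $a$. This is possible because $s_W=o(s)$.

Let $\theta=\pm a\vartheta$, and draw $\gamma'$ from the prior for $\mp ah$. Up to $o(1)$ in $\mathrm{TV}_r$, the responses are independent $N(\pm ax_i,\Pi')$ with $\Pi'\succeq\Pi$. By Lemma S2, under any design the two errors of any test sum to at least $2\Phi(-aq)-o(1)$. This exceeds $2\alpha$, since $a<1$.

The target equals $\pm aJ$ under the two hypotheses. If (2.2) held for some $\delta<aJ$, the sign of $\hat\psi$ would give a test with both errors at most $\alpha$. Hence $\Delta\ge aJ$.

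For $\Delta_{\det}$, let $\mathcal H$ contain the vectors $\pm ah$ that the second part of Lemma S1 gives for all sets $\mathcal I$. There are at most $2n^r$ of them. Given $X$, a deterministic response-free design selects one set, and we use the pair belonging to that set.

In case (ii), take $\gamma'=0$ and $\theta=\pm a\vartheta$. Since $\rho\to0$, (S.5) gives
$$
\sum_{i\in\mathcal I}\|\Pi^{-1/2}V_i\vartheta\|^2\le(q+C\rho)^2=q^2+o(1).
$$
Lemma S2 applies directly, and the rest is unchanged. $\square$

### S3. Proof of Theorem 3

The vector $\gamma'$ has at most $s+s_W=s\{1+o(1)\}$ nonzero entries. Replacing $s$ by $s+s_W$ changes the bounds below by factors tending to one, so we take $W_0=0$. We also discard subjects with $\pi_i=0$, who are never selected.

In this section, $o_P$ and $O_P$ refer to the subadditive set function
$$
P^*(\cdot)=\mathbb E\sup_\beta P_\beta(\cdot\mid X).
$$
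It equals ordinary probability for events that do not involve $\beta$. If $P^*$ of an event tends to zero, then its worst-case conditional probability tends to zero in probability.

For $x\in\mathbb R^p$, write $\|x\|_s=\|x\|+\|x\|_1/\sqrt s$.

**Lemma S3.** *Let $F$ have $p$ independent $N(0,\Omega)$ columns. With probability at least $1-2e^{-L}$, for all $x,x'\in\mathbb R^p$,*
$$
|x^{\mathrm T}\{F^{\mathrm T}F-(\operatorname{tr}\Omega)I\}x'|\le C\{(L\|\Omega\|\operatorname{tr}\Omega)^{1/2}+L\|\Omega\|\}\,\|x\|_s\|x'\|_s .
$$

*Proof.* This is the standard restricted isometry argument. For a unit vector $x$, we have $Fx\sim N(0,\Omega)$. Lemma 1 of Laurent and Massart (2000) gives
$$
\big|\|Fx\|^2-\operatorname{tr}\Omega\big|\le2(t\operatorname{tr}\Omega^2)^{1/2}+2t\|\Omega\|
$$
with probability at least $1-2e^{-t}$.

Apply this with $t=CL$ to $1/4$-nets of the unit spheres of all $2s$-dimensional coordinate subspaces. These nets have at most $(9p)^{2s}$ points in total. This bounds the operator norm of every $2s\times2s$ principal submatrix, and proves the claim for $s$-sparse $x,x'$.

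Finally, sort the coordinates of any $x$ by magnitude and group them in blocks of size $s$. This writes $x$ as a sum of $s$-sparse vectors whose Euclidean norms total at most $\|x\|_s$. $\square$

**Lemma S4.** *Fix a fold $k$ and a set $S$ of size $s$ containing the support of $\gamma$. Put $\delta=\nu(\hat\gamma_k-\gamma)$. There is a vector $\delta^\circ$ supported on $S$ such that*
$$
\|\delta^\circ\|=O_P(\sqrt L),\qquad \|\delta-\delta^\circ\|_s=o_P(\sqrt L),\qquad |g^{\mathrm T}\delta|\le\{1+3\eta+o_P(1)\}L .
$$

*Proof.* Stack $R^{-1/2}V_i$, $R^{-1/2}U_i$ and $R^{-1/2}\varepsilon_i$ over $i\in T_k$ to form $\tilde V,\tilde U,\tilde\varepsilon$. Let $P_\perp$ be the projection orthogonal to the columns of $\tilde V$. Put $F=P_\perp\tilde U/\nu$ and $e=F^{\mathrm T}\tilde\varepsilon$. After $\theta$ is profiled out of (3.2), $\delta$ minimizes
$$
\tfrac12\|F\delta\|^2-e^{\mathrm T}\delta+\sum_jt_j|\nu\gamma_j+\delta_j|. \tag{S.6}
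$$

We have $|T_k|/r\to1-1/K$ in probability. Given $T_k$, the columns of $F$ are independent $N(0,\Omega)$, with $\operatorname{tr}\Omega=1+o_P(1)$ and $\|\Omega\|\le C/r$. By Lemma S3, there is $\epsilon=o_P(1)$ such that
$$
|x^{\mathrm T}(F^{\mathrm T}F-I)x'|\le\epsilon\|x\|_s\|x'\|_s\qquad\text{for all }x,x'. \tag{S.7}
$$

Given $T_k$ and $\varepsilon$, each pair $(g_j,e_j)$ is centered Gaussian, with a covariance matrix that does not depend on $j$. The variance of $g_j$ is at most one. The variance of $e_j$ is $\tilde\varepsilon^{\mathrm T}\Omega\tilde\varepsilon=1+o_P(1)$. Their covariance is $f^{\mathrm T}\tilde\varepsilon$, where $f=\operatorname{cov}(F_j,g_j\mid T_k)$ satisfies $\|f\|^2\le\|\Omega\|$; it is therefore $o_P(1)$.

The $\chi_2^2$ tail and a union bound now show that, with probability tending to one,
$$
\max_j(g_j^2+e_j^2)\le2(1+\eta)\log p .
$$
This event does not involve $\beta$. On it, $|e_j|\le t_j-\eta\sqrt{\log p}$ for every $j$. Moreover, (S.7) gives $\mathbb E(\|e_S\|^2\mid X,T_k)\le C(1+\epsilon)s$ for every $S$. Hence $\|e_S\|=O_P(\sqrt s)=o_P(\sqrt L)$.

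Let $\delta^\circ$ minimize (S.6) among vectors supported on $S$. Its optimality conditions and (S.7) yield
$$
\|\delta^\circ\|\le(1-4\epsilon)^{-1}(\|t_S\|+\|e_S\|)=\|t_S\|+o_P(\sqrt L).
$$
Since $\|t_S\|\le3\sqrt L$, we may assume $\|\delta^\circ\|_s\le8\sqrt L$.

Put $D=\delta-\delta^\circ$. Multiply the optimality conditions for $\delta$ by $D$, and subtract those for $\delta^\circ$ on $S$. The penalty terms on $S$ have the favorable sign, by monotonicity of subgradients. Therefore
$$
\|FD\|^2\le D_{S^c}^{\mathrm T}(e-F^{\mathrm T}F\delta^\circ)-\sum_{j\notin S}t_j|D_j| .
$$
Let $x=\|D\|$ and $y=\|D_{S^c}\|_1/\sqrt s$, so that $\|D\|_s\le2x+y$. The vectors $D_{S^c}$ and $\delta^\circ$ have disjoint supports. By (S.7) and the bound on $e_j$,
$$
\|FD\|^2+\eta\sqrt L\,y\le8\epsilon\sqrt L\,(2x+y).
$$
If $\epsilon\le\eta/24$, this forces $y\le x$. Then (S.7) gives $(1-9\epsilon)x^2\le24\epsilon\sqrt L\,x$. Hence $\|D\|_s=o_P(\sqrt L)$.

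Finally, let $t_j^\circ=t_j-\eta\sqrt{\log p}$. Then $\|g_S\|^2+\|t_S^\circ\|^2=2(1+\eta)L$, and so
$$
\|g_S\|\|t_S\|\le\|g_S\|\|t^\circ_S\|+\eta\sqrt L\,\|g_S\|\le(1+3\eta)L .
$$
Also $|g^{\mathrm T}D|\le2\sqrt{\log p}\,\|D\|_1=o_P(L)$. The last claim follows from $|g^{\mathrm T}\delta|\le\|g_S\|\|\delta^\circ\|+|g^{\mathrm T}D|$. $\square$

We now prove Theorem 3. Rescale $c$ so that $c^{\mathrm T}M^+c=1$. Then $H_R=\{1+o(1)\}H_0$, where $H_0=(q^2+\rho^2/\lambda)^{1/2}$.

*Step 1: linearization.* Let $\zeta_i$ be the selection indicator, and put
$$
\hat M=\sum_i\frac{\zeta_i}{\varpi_i}V_i^{\mathrm T}G_i,\qquad
\mathcal S=\sum_i\frac{\zeta_i}{\varpi_i}G_i^{\mathrm T}\{\varepsilon_i-U_i(\hat\gamma_{(i)}-\gamma)\}.
$$
For $i\notin\mathcal C$ we have $\ell_i\le\varpi_i/L$. Thus
$$
\mathbb E\|(M^+)^{1/2}(\hat M-M)(M^+)^{1/2}\|_F^2\le\sum_{i\notin\mathcal C}\ell_i^2/\varpi_i\le d/L\to0 .
$$
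The vectors $c$ and $\mathcal S$ and the columns of $\hat M$ lie in the range of $M$. Therefore
$$
\hat\psi-\psi=c^{\mathrm T}M^+\mathcal S+o_P(1)\,\|(M^+)^{1/2}\mathcal S\|. \tag{S.8}
$$

Take any nonrandom $x\in\mathbb R^d$ with $x^{\mathrm T}Mx\le1$. Extend the earlier notation by setting
$$
w_i=G_ix,\qquad \sigma^2=\sum_iw_i^{\mathrm T}Rw_i/\pi_i,\qquad b^2=\sum_iw_i^{\mathrm T}\Sigma w_i .
$$
The numbers
$$
a_i:=w_i^{\mathrm T}Rw_i/\pi_i+\lambda w_i^{\mathrm T}\Sigma w_i=x^{\mathrm T}V_i^{\mathrm T}G_ix
$$
satisfy $a_i\le\ell_i$ and $\sum_ia_i=\sigma^2+\lambda b^2\le1$. We expand $x^{\mathrm T}\mathcal S$.

*Step 2: the noise.* We can write $\sum_i\zeta_iw_i^{\mathrm T}\varepsilon_i/\varpi_i=\hat\sigma\mathcal Z$, where $\mathcal Z$ is standard normal given $X$ and $\hat\sigma^2=\sum_i\zeta_iw_i^{\mathrm T}\Pi w_i/\varpi_i^2$.

The mean of $\hat\sigma^2$ is at most $\sigma^2+o(1)$. Its variance is at most $C\sum_{i\notin\mathcal C}a_i^2/\varpi_i\le C/L$. Hence $\hat\sigma\le\sigma+o_P(1)$.

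*Step 3: the nuisance error.* The rest of $x^{\mathrm T}\mathcal S$ is minus the average over $k$ of $\nu^{-1}\sum_ic_iw_i^{\mathrm T}U_i\delta$. Here $\delta$ is as in Lemma S4, $c_i=1$ on $\mathcal C$, and $c_i=K1\{i\in\text{fold }k\}/\varpi_i$ elsewhere.

Given $(X,\varepsilon,T_k)$, the vector $\delta$ is fixed and the $c_i$ are independent. For $i\notin\mathcal C$, the conditional variance of $c_i$ is at most $K^2/\varpi_i$, and its conditional mean is
$$
\bar c_i=1\{i\notin T_k\}/P(i\notin T_k)\in[0,K].
$$
Put $z=\sum_{i\notin\mathcal C}(\bar c_i-1)U_i^{\mathrm T}w_i$, and decompose
$$
\sum_ic_iw_i^{\mathrm T}U_i\delta=\sum_iw_i^{\mathrm T}U_i\delta+z^{\mathrm T}\delta+\sum_{i\notin\mathcal C}(c_i-\bar c_i)w_i^{\mathrm T}U_i\delta=:B_1+B_2+B_3 .
$$

Apply Lemma S3 to the two matrices with rows $w_i^{\mathrm T}U_i/\sqrt{\varpi_i}$ and $\sqrt\lambda\,w_i^{\mathrm T}U_i$, for $i\notin\mathcal C$. Both column covariances are diagonal with entries at most $Ca_i$. Their traces are thus at most $C$ and their norms at most $C/L$. With probability tending to one,
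$$
\sum_{i\notin\mathcal C}(\varpi_i^{-1}+\lambda)(w_i^{\mathrm T}U_iv)^2\le C\|v\|_s^2\qquad\text{for all }v\in\mathbb R^p .
$$
Consequently $B_3$ has conditional mean zero and conditional variance $O_P(L)$. So $B_3/\nu=o_P(1)$.

The $\bar c_i$ have mean one and are independent of each other and of $X$. Applying the last display to coordinate vectors gives $\mathbb E(\|z_S\|^2\mid X)\le Cs/\lambda$ for every $S$. Given $T_k$, each $z_j$ is centered Gaussian with variance at most $K^2/\lambda$, so $\|z\|_\infty=O_P(\sqrt{\log p/\lambda})$. By Lemma S4,
$$
|B_2|\le\|z_S\|\|\delta^\circ\|+\|z\|_\infty\|\delta-\delta^\circ\|_1=o_P(L/\sqrt\lambda).
$$
Thus $B_2/\nu=o_P(\rho/\sqrt\lambda)=o_P(H_0)$.

For general $x$,
$$
|B_1|\le\Big\|\sum_iU_i^{\mathrm T}w_i\Big\|_\infty\|\delta\|_1=O_P(bL),
$$
so $B_1/\nu=O_P(H_0)$. For $x=M^+c$, we have $B_1=b\,g^{\mathrm T}\delta$, and Lemma S4 gives the sharper bound $|B_1|/\nu\le\{A_0+o_P(1)\}\rho b$.

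*Step 4: conclusion.* Taking $x$ to be each column of $(M^+)^{1/2}$ shows that $\|(M^+)^{1/2}\mathcal S\|=O_P(H_0)$. Taking $x=M^+c$ in (S.8) then gives
$$
|\hat\psi-\psi-\hat\sigma\mathcal Z|\le A_0\rho b+o_P(H_0).
$$
By the Cauchy–Schwarz inequality, $q\sigma+\rho b\le H_0$. On the event $\pm\mathcal Z\le A_0q$, we therefore have $\pm(\hat\psi-\psi)\le A_0H_0+o_P(H_0)$. That event fails with conditional probability $\Phi(-A_0q)$, and $A>A_0$. $\square$

### S4. Proofs of Theorems 4–7

**Proof of Theorem 4.** Choose $(\lambda,\pi)$ with $H(\lambda,\pi)\le(1+1/r)J$, and multiply $\pi$ by $1-(dL+r^{2/3})/r$. Since $M_\lambda(t\pi)\succeq tM_\lambda(\pi)$ for $0<t\le1$, this increases $H$ by a factor at most $1+o(1)$.

Now $\sum_i\varpi_i\le r-r^{2/3}$. By Chebyshev's inequality, more than $r$ subjects are selected with probability at most $r^{-1/3}$. In that case, measure nothing and return zero.

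Theorem 3 with $R=\Pi$ shows that $\Delta\le A\{1+o(1)\}J$ with probability tending to one. The constant $A$ can be arbitrarily close to one.

For $\pi\in\mathcal P\cap\{0,1\}^n$ we have $\varpi=\pi$. The design is then deterministic and needs no rescaling, which gives the bound for $\Delta_{\det}$.

The lower bounds are Theorem 2. If $\log(r\log n)=o(\log p)$, then $s\le r$ implies that (A.4) holds with $\tau$ and $\chi$ arbitrarily small. $\square$

**Proof of Theorem 5.** Diagonalize $\Pi$ and $\Sigma$ simultaneously. The function $t\mapsto t/(1+\lambda\sigma t)$ is increasing and concave for $\sigma\ge0$. Hence $x^{\mathrm T}M_\lambda(\pi)x$ is increasing and concave in $\pi$. It follows that
$$
\frac{H(\lambda,\pi)^2}{q^2+\rho^2/\lambda}=\sup_x\{2c^{\mathrm T}x-x^{\mathrm T}M_\lambda(\pi)x\}
$$
is convex.

The derivative of $t(\Pi+\lambda t\Sigma)^{-1}$ is $(\Pi+\lambda t\Sigma)^{-1}\Pi(\Pi+\lambda t\Sigma)^{-1}$. So the partial derivative of $c^{\mathrm T}M_\lambda(\pi)^{-1}c$ in $\pi_i$ is $-f_i^2$. The stated conditions are the Karush–Kuhn–Tucker conditions on $\mathcal P$.

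If $d=1$ and $\Sigma=\Pi$, then $f_i$ is proportional to $\hbar_i/(1+\lambda\pi_i)$, and (3.4) satisfies these conditions. A suitable $k$ exists by continuity. $\square$

**Proof of Theorem 6.** On the pilot, define $F$, $e$ and $\delta$ as in Lemma S4, with identity working covariance and $\nu^2=r_0\operatorname{tr}\Sigma$. Then (S.7) holds and $\|e\|_\infty=O_P(\sqrt{\log p})$. The common penalty in (S.6) is $t\asymp(r_0/L)^{1/4}\sqrt{\log p}$, which exceeds $2\|e\|_\infty$ with probability tending to one.

Comparing (S.6) at $\delta$ and at zero gives
$$
\|F\delta\|^2+t\|\delta_{S^c}\|_1\le3t\|\delta_S\|_1 .
$$
Hence $\|\delta\|_s\le5\|\delta\|$, and (S.7) yields $\|F\delta\|^2=O_P(st^2)=O_P(\sqrt{r_0L})$.

The residual vector is $P_\perp\varepsilon-F\delta$, and $\|\varepsilon-P_\perp\varepsilon\|^2=O_P(1)$. The residual covariance therefore differs from $\Pi$ by $O_P\{(L/r_0)^{1/4}\}$. This is of smaller order than the rounding mesh. With $P^*$-probability of failure tending to zero, $R$ is one of at most $2^{m^2}$ nonrandom matrices, all converging to $\Pi$.

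Next, take a nearly optimal $(\lambda,\pi)$ for the full pool. The expected total leverage of the pilot subjects is at most $dr_0/n\to0$. Deleting them leaves a matrix at least $\{1-o_P(1)\}M_\lambda(\pi)$. Scaling $\pi$ to the reduced budget and replacing $\Pi$ by $R$ each cost a factor tending to one. Raising probabilities to exhaust that budget can only increase the matrix. Thus $\hat H\le\{1+o_P(1)\}J$, and the algorithm stops early with vanishing probability.

The proof of Theorem 3 is uniform in $V$, $\lambda$ and $\pi$, and does not use the rank of $V$. It therefore applies given the pilot set, to each of the finitely many values of $R$. Given $X$ and the pilot set, the second-step errors and seed are independent of the pilot responses. The worst-case error probability is thus at most the maximum of the bounds for these values of $R$, plus $o_P(1)$. $\square$

**Proof of Theorem 7.** Let $\lambda_0=\rho^2/q^2$. For every $\lambda$, we have $M_\lambda(\pi)\preceq\max(1,\lambda_0/\lambda)M_{\lambda_0}(\pi)$. Therefore, in any dimension $d$,
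$$
H(\lambda,\pi)^2\ge H(\lambda_0,\pi)^2/2. \tag{S.9}
$$
For $d=1$ and nonsingular $\Sigma$, since $\min(1,1/\lambda_0)\asymp r/N$,
$$
M_{\lambda_0}(\pi)\asymp\sum_i\frac{\hbar_i^2\pi_i}{1+\lambda_0\pi_i}\asymp\sum_i\hbar_i^2\min(\pi_i,r/N).
$$
Over $\mathcal P$, the last sum has maximum $(r/N)\mathcal T(N)$, attained by equal probabilities on the $\min(N,n)$ largest $\hbar_i$. Over $\mathcal P\cap\{0,1\}^n$, its maximum is $(r/N)\mathcal T(r)$. This proves the orders of $J$ and $J_{\det}$. Theorem 4 transfers them to $\Delta$ and $\Delta_{\det}$. $\square$
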